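# An Objectivist Semantics for the Minimum Rule: Fuzzy Arithmetic on Independent Log-Concave Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A possibility distribution can be read as a nested family of confidence intervals. The sup-min extension principle does not preserve this reading in general, and the usual corrections grow with the number of inputs. We show that this growth can be avoided in a large class of models when the inputs are independent and have log-concave densities. For sums, the extension principle preserves the confidence level $1-\alpha$ for all such inputs if and only if $\alpha\le\alpha_*=0.2846\ldots$ No symmetry of the densities or of the intervals is needed. For functions that are affine and monotone in each variable, such as reliability polynomials, tail probabilities of at most $\alpha$ for the inputs give tail probabilities of at most $1600\alpha$ for the output. The factor disappears below a very small absolute constant $\alpha_0>0$. None of these constants depends on the function, the densities or the number of inputs. By contrast, every continuous Archimedean t-norm fails at every level, even for sums.

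## 1 Introduction

A semantics for a theory of uncertainty should account for its rules of calculation as well as for its numbers. Dubois, Prade and Smets (2001) give two semantics for quantitative possibility theory. The subjectivist one starts from betting rates and leads to the minimum rule. The objectivist one turns a probability distribution into a fuzzy confidence interval around its mode, and relates the maximum rule to mixtures with unknown weights. The minimum receives no frequentist justification there.

Yet the minimum is what is used to compute with fuzzy intervals. The extension principle (Zadeh, 1975) joins the possibility distributions of several inputs by the minimum and projects the result. This amounts to interval analysis, one level at a time, and it has been proposed for propagating measurement errors (Mauris, Lasserre, & Foulloy, 2001). If 95% intervals go in, does a 95% interval come out?

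In general the answer is no. The minimum is usually explained by a total dependence between the levels of the inputs (Dubois & Prade, 1991). With $n$ independent inputs, a box whose sides have probability $1-\alpha$ has probability only $(1-\alpha)^n$. Valid possibilistic calculi therefore replace $\alpha$ by $1-(1-\alpha)^n$, by $n\alpha$, or by a value computed from a copula (Hose & Hanss, 2021; Gray, Hose, De Angelis, Hanss, & Ferson, 2021). At a fixed input level, the first two guarantees become empty as $n$ grows.

More is known about sums of special variables. For symmetric log-concave laws and symmetric intervals, addition preserves every confidence level (Proschan, 1965; Meyer & Reisner, 1991; Bobkov, 2010). For Gaussian laws and arbitrary intervals, it preserves the levels above one half (Lubin, Bienstock, & Vielma, 2016). One-sided comparisons of quantiles have a long history (Watson & Gordon, 1986), and there are recent asymptotic results for fixed laws (Chen, Cheung, Ling, Tang, & Yam, 2026). The closest to our work are the extremal inequalities for weighted sums of gamma variables (Bock, Diaconis, Huffer, & Perlman, 1987; Roosta-Khorasani, Székely, & Ascher, 2015). Together with a tangent-line comparison, they control one tail of a sum of independent log-concave variables when $\alpha<e^{-3/2}$. But intervals around the mode of a skewed density divide their risk unequally between the two tails, and bounding the tails separately loses a factor of two.

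This paper gives the extension principle a frequentist justification for independent log-concave inputs. The first result (Theorem 3.1) is the weakest-link inequality
$$P(X+Y\notin I+J)\le\max\{P(X\notin I),\,P(Y\notin J)\}.$$
It holds for all intervals $I,J$ such that the right side is at most $\alpha_*=0.2846\ldots$, and this constant is the best possible. Any number of 95% intervals can thus be added without correction.

The second result (Theorem 4.1) concerns all functions that are affine and monotone in each variable. Such functions may have any degree, and they need be neither convex nor concave. Each tail probability is preserved up to an absolute factor at every level, and with no factor above one universal confidence level. The constants in this second result are too poor for numerical use. Their interest is that the same constants work for every such function in every dimension.

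## 2 Objectivist semantics

### 2.1 Fuzzy confidence intervals

For a possibility distribution $\pi$ on the real line, write $[\pi]_\alpha=\{x:\pi(x)>\alpha\}$. We call $\pi$ a *fuzzy interval* when these cuts are intervals. We say that $\pi$ is *valid at $\alpha$* for a random variable $X$ if
$$P(X\notin[\pi]_\alpha)\le\alpha .$$
The possibility measure of $\pi$ dominates the law of $X$ exactly when $\pi$ is valid at every $\alpha\in(0,1)$. In that case $\pi$ *covers* $X$. As in Dubois et al. (2001), a confidence interval means here a fixed interval containing $X$ with a prescribed probability.

If $X$ has a unimodal density $p$, its *transform*
$$\pi_X(x)=P\big(p(X)\le p(x)\big)$$
is a fuzzy interval covering $X$. Our results apply to any covering fuzzy interval, so the density need not be known precisely. For instance, a symmetric triangular distribution covers all the symmetric unimodal laws with the same support (Dubois, Foulloy, Mauris, & Prade, 2004).

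### 2.2 The extension principle

Given $\pi_1,\dots,\pi_n$ and a function $f$, the extension principle defines
$$\pi_f(z)=\sup\Big\{\min_i\pi_i(x_i): f(x_1,\dots,x_n)=z\Big\}.$$
Its cuts are
$$[\pi_f]_\alpha=f\big([\pi_1]_\alpha\times\dots\times[\pi_n]_\alpha\big).\tag{1}$$
This use of the minimum, joining different variables, is the one we study. We do not consider the fusion of two sources that describe the same variable.

### 2.3 Log-concave variables

A variable is *log-concave* if it has a density whose logarithm is concave. Gaussian, uniform, triangular, logistic and exponential variables are examples, as are gamma and Weibull variables of shape at least one.

We use the following standard facts (Saumard & Wellner, 2014). Log-concavity is preserved by invertible affine maps, by conditioning on an interval, and by independent sums. If $X$ is log-concave with distribution function $F$, then $F$ and $1-F$ are log-concave. So $F/p$ and $p/(1-F)$ are nondecreasing in the interior of the support.

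For $x$ in that interior, let $X_x^+$ have the law of $X-x$ given $X>x$, and let $X_x^-$ have the law of $x-X$ given $X<x$. The log-concavity of $1-F$ and $F$ gives:
$$X_x^+\text{ is stochastically nonincreasing in }x,\qquad X_x^-\text{ is stochastically nondecreasing in }x.\tag{2}$$

Throughout, $E,E_1,E_2,\dots$ are independent exponential variables of mean one, and $u_+=\max(u,0)$.

## 3 The minimum rule for sums

### 3.1 The critical level

When one input leaves its interval, the sum may stay in the sum of the intervals, because the other inputs are usually well inside theirs. The question is whether this compensation pays for the additional ways of failing. We will see that each tail of $X+Y$ is bounded by a convex mixture of the corresponding tails of $X$ and $Y$. The weights used for the two tails are linked, and this link removes the factor of two.

More formally, let $t_*=1.2564\ldots$ be the positive root of $e^t=1+2t$, and let $\alpha_*=e^{-t_*}=0.2846\ldots$

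**Theorem 3.1** *Let $0<\alpha\le\alpha_*$. Let $X_1,\dots,X_n$ be independent and log-concave, and let $I_1,\dots,I_n$ be intervals with $P(X_i\notin I_i)\le\alpha$. Then*
$$P(X_1+\dots+X_n\notin I_1+\dots+I_n)\le\alpha .$$
*For every $\alpha\in(\alpha_*,1)$ this statement is false, already when $n=2$.*

The proof needs two lemmas. The first belongs to the study of gamma sums cited above, and we include a direct proof.

**Lemma 3.2** *For all $c_1,c_2>0$, $\;P\big(c_1(E_1-t_*)+c_2(E_2-t_*)>0\big)\le\alpha_*$.*

**Proof.** Write $t=t_*$. We may take $c_1=(1+\rho)/2$ and $c_2=(1-\rho)/2$ with $0\le\rho<1$. Then $c_1E_1+c_2E_2=R(1+\rho V)/2$, where $R=E_1+E_2$ and $V$ is uniform on $[-1,1]$ and independent of $R$. Put
$$\kappa(x)=P(Rx/2>t)=(1+2t/x)e^{-2t/x}.$$
The definition of $t$ gives $\kappa(1)=e^{-t}$, which settles $\rho=0$. For $\rho>0$ we must show that
$$\Phi(\rho)=\int_{1-\rho}^{1+\rho}\kappa(x)\,dx-2\rho e^{-t}\le0 .$$
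We have $\Phi(0)=\Phi'(0)=0$. Also $\Phi(1)=0$, because $xe^{-2t/x}$ is a primitive of $\kappa$.

Since $\kappa'(x)=4t^2x^{-3}e^{-2t/x}$, the sign of $\Phi''(\rho)=\kappa'(1+\rho)-\kappa'(1-\rho)$ is that of
$$\frac{4t\rho}{1-\rho^2}-3\log\frac{1+\rho}{1-\rho}=\rho\sum_{m\ge0}\Big(4t-\frac6{2m+1}\Big)\rho^{2m}.$$
As $2<4t<6$, only the first coefficient is negative. So $\Phi$ is first concave and then convex. It is nonpositive on the concave part because $\Phi(0)=\Phi'(0)=0$. It is nonpositive on the convex part because it is so at both ends. □

**Lemma 3.3** *Let $X,Y$ be independent and log-concave. Suppose that $u=P(X>b)$ and $v=P(Y>d)$ lie in $(0,\alpha_*]$. Let $A=P(X_b^+>Y_d^-)$, the two variables being independent. Then*
$$P(X+Y>b+d)\le Au+(1-A)v .$$

**Proof.** Let $B=P(Y_d^+>X_b^-)$. Conditioning on the signs of $X-b$ and $Y-d$ gives
$$P(X+Y>b+d)=uv+u(1-v)A+v(1-u)B.\tag{3}$$
If $B$ is replaced by $1-A$, the right side becomes $Au+(1-A)v$. So it suffices to prove $A+B\le1$.

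Let $\lambda=p(b)/u>0$, where $p$ is the density of $X$. The concave function $\log P(X>x)$ lies below its tangent at $b$, so $P(X>b+z)\le ue^{-\lambda z}$ for all real $z$. For $z>0$ it follows that
$$P(X_b^+>z)\le e^{-\lambda z},\qquad P(X_b^-<z)\le\frac{u(e^{\lambda z}-1)}{1-u}\le\frac{\alpha_*(e^{\lambda z}-1)}{1-\alpha_*}.$$
The outer bounds, truncated at one, are the corresponding probabilities for $\tilde X=(E_1-t_*)/\lambda$ at the point $0$. Thus $X_b^+$ is stochastically smaller than $\tilde X_0^+$, and $X_b^-$ is stochastically larger than $\tilde X_0^-$.

Construct $\tilde Y$ from $E_2$ in the same way, and let $\tilde A,\tilde B$ be the values of $A,B$ for $(\tilde X,\tilde Y)$ at $(0,0)$. Then $A\le\tilde A$ and $B\le\tilde B$. By (3) and Lemma 3.2,
$$\alpha_*^2+\alpha_*(1-\alpha_*)(\tilde A+\tilde B)\le\alpha_* .$$
Hence $\tilde A+\tilde B\le1$. □

**Proof of Theorem 3.1.** Independent sums remain log-concave, so by induction it suffices to treat two variables $X,Y$.

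Let $q$ be the quantile function of $X$. An interval that $X$ leaves with probability at most $\alpha$ contains $(q(u),q(1-\alpha+u))$ for some $u\in[0,\alpha]$. The same holds for $Y$. We may therefore take intervals $(a,b)$ and $(c,d)$ whose tails
$$\alpha_-=P(X<a),\quad\alpha_+=P(X>b),\quad\beta_-=P(Y<c),\quad\beta_+=P(Y>d)$$
satisfy $\alpha_-+\alpha_+=\beta_-+\beta_+=\alpha$. The probability to be bounded is continuous in $(\alpha_-,\beta_-)\in[0,\alpha]^2$, so we may assume that all four tails are positive. Exchanging $X$ and $Y$ if necessary, assume that
$$\delta=\alpha_+-\beta_+=\beta_--\alpha_-\ge0 .$$

Let $A=P(X_b^+>Y_d^-)$ and $D=P(Y_c^->X_a^+)$. Lemma 3.3, applied to $(X,Y)$ and to $(-Y,-X)$, gives
$$P(X+Y>b+d)\le\beta_++\delta A,\qquad P(X+Y<a+c)\le\alpha_-+\delta D .$$
By (2), $A\le P(X_a^+>Y_c^-)=1-D$. The two tails of the sum therefore total at most $\beta_++\alpha_-+\delta=\alpha$.

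Finally, let $\alpha=e^{-t}$ with $0<t<t_*$. Take $X_i=E_i$ and $I_i=[0,t)$ for $i=1,2$. The sum leaves $[0,2t)$ with probability $(1+2t)e^{-2t}$, which exceeds $e^{-t}$. □

By (1), the theorem is a statement about possibility distributions.

**Corollary 3.4** *Let fuzzy intervals $\pi_i$ cover independent log-concave variables $X_i$, and let $f$ be affine. Then $\pi_f$ is valid for $f(X_1,\dots,X_n)$ at every $\alpha\le\alpha_*$. If the values of $\pi_f$ above $\alpha_*$ are raised to one, the resulting distribution covers $f(X_1,\dots,X_n)$.*

Taking logarithms gives the same conclusion for $\prod_i x_i^{c_i}$ with real exponents, provided the inputs are independent and positive and their logarithms are log-concave. This covers products and quotients of lognormal, gamma, Weibull and positive uniform variables.

The bound of Theorem 3.1 is attained at every level. With $\alpha=e^{-t}$ and $c>0$, the variable $E_1-cE_2$ leaves $[0,t)+(-ct,0]$ with probability $\alpha/(1+c)+c\alpha/(1+c)=\alpha$.

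### 3.2 Other conjunctions

The product is often regarded as the natural conjunction for independent variables. Under the present semantics it does not work, and neither does any t-norm of its kind.

**Theorem 3.5** *Replace the minimum in the extension principle by a continuous Archimedean t-norm, and apply it to the transforms of $E_1,\dots,E_n$ with $f=x_1+\dots+x_n$. For every $\alpha\in(0,1)$, the probability that $E_1+\dots+E_n$ belongs to the resulting $\alpha$-cut tends to zero as $n\to\infty$.*

**Proof.** Such a t-norm has an additive generator $\varphi$. This function is strictly decreasing with $\varphi(1)=0$, and the t-norm of $u_1,\dots,u_n$ exceeds $\alpha$ if and only if $\sum_i\varphi(u_i)<\varphi(\alpha)$.

The transform of $E_i$ is $e^{-x}$ on $[0,\infty)$. So a point of the cut is a sum of nonnegative $x_i$ with $\sum_i\varphi(e^{-x_i})<\varphi(\alpha)$. Each $x_i$ is less than $\log(1/\alpha)$, and at most $\varphi(\alpha)/\varphi(e^{-1/2})$ of them exceed $1/2$. The cut thus lies in $[0,n/2+O(1)]$, and the law of large numbers concludes. □

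## 4 The minimum rule for nonlinear models

### 4.1 Monotone multi-affine functions

A function is *multi-affine* if it is a polynomial of degree at most one in each variable. We call it *monotone* on a box if each partial derivative is either nonnegative or nonpositive throughout the box. This class contains:

- every expression in $+,-,\times$ in which each variable occurs once and each factor of a product keeps a constant sign;
- every multi-affine polynomial with nonnegative coefficients, on nonnegative inputs;
- the failure probability of every monotone fault tree or network with independent components, as a function of the component failure probabilities. Repeated events are allowed.

The induction of Section 3 does not extend to this class, because a product of log-concave variables need not be log-concave. Nevertheless the number of inputs plays no role in the following result.

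**Theorem 4.1** *There is an absolute constant $\alpha_0>0$ with the following property. Let $X_1,\dots,X_n$ be independent and log-concave, and let $f$ be multi-affine and monotone on the product of their supports. Let $0<\alpha<1$, and let $I_i$ be nonempty intervals with*
$$P(X_i<\inf I_i)\le\alpha,\qquad P(X_i>\sup I_i)\le\alpha .$$
*Put $X=(X_1,\dots,X_n)$ and $R=f(I_1\times\dots\times I_n)$. Then each of $P(f(X)<\inf R)$ and $P(f(X)>\sup R)$ is*

1. *at most $1600\,\alpha$;*
2. *at most $\alpha$, provided $\alpha\le\alpha_0$.*

If $f$ is not constant, $f(X)$ has no atoms, so the endpoints of $R$ do not matter. With (1) we obtain the following.

**Corollary 4.2** *Let $X$ and $f$ be as in Theorem 4.1, and let fuzzy intervals $\pi_i$ cover the $X_i$. Then $\min(1,3200\,\pi_f)$ covers $f(X)$. For $\alpha\le\alpha_0$ we have $P(f(X)\notin[\pi_f]_\alpha)\le2\alpha$. If in addition each $[\pi_i]_\alpha$ leaves out probability at most $\alpha/2$ on either side, then $\pi_f$ is valid at $\alpha$.*

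The last condition holds for the transform of a symmetric density. It also holds, without symmetry, for the equal-tailed fuzzy interval $2\min(F,1-F)$. Section 5 shows that it cannot be omitted.

The proof has three steps. We first divide the deviation of the output among the inputs, and show that an input cannot greatly enlarge its share by moving into its tail. This gives part 1. We then show that, if no single input dominates, the inputs can be grouped into a bounded number of blocks, none of which is likely to cause a failure alone. If one input does dominate, the others prevent at least as many failures as they cause.

### 4.2 Reduction to quantiles

We may assume $\alpha\le1/2$. By changing the signs of $f$ and of some inputs, it suffices to bound the lower tail of a function $g$ that is nondecreasing in every variable. The $\alpha$-quantile $b_i$ of $X_i$ lies in the closure of $I_i$. So it suffices to bound $P(g(X)<g(b))$.

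We may also assume that the supports are bounded. Indeed, condition each $X_i$ on $[-r,r]$ and let $r\to\infty$. The quantiles converge, so $g(X)-g(b)$ converges in distribution. A common upper bound on the probability of the open set $(-\infty,0)$ passes to the limit. After translations, every support is a compact interval with left endpoint $0$.

Let $y_i(s)$ be the $e^{-s}$-quantile of $X_i$, for $s\ge0$. We can then write
$$X_i=y_i(E_i),\qquad\alpha=e^{-t},\qquad b=y(t),$$
where $y(s)=(y_1(s),\dots,y_n(s))$. For a set $B$ of indices, $y_B(s)$ is the corresponding subvector.

Each $y_i$ is positive and decreasing. At $x=y_i(s)$ we have $-y_i'(s)=F_i(x)/p_i(x)$, so $y_i$ is convex. If $s\ge1$ and $0<x'<x$, then
$$p_i(x')\le \frac{p_i(x')}{1-F_i(x')}\le\frac{p_i(x)}{1-F_i(x)}\le2p_i(x),$$
and hence $F_i(x)\le2xp_i(x)$. Therefore
$$-y_i'(s)\le2y_i(s),\qquad y_i(s+v)\ge e^{-2v}y_i(s)\qquad(s\ge1,\ v\ge0).\tag{4}$$

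We need one more estimate. Let $\ell_i=-\log y_i$ and $1\le s\le s'$. Convexity gives $y_i(s)\le y_i(s')+(s'-s)|y_i'(s)|$ and $|y_i'(s')|\le|y_i'(s)|$. Using (4),
$$\frac1{\ell_i'(s)}\le\frac1{\ell_i'(s')}+(s'-s)\le\frac{1+2(s'-s)}{\ell_i'(s')} .$$
For $t\ge2$, put $w_i=\ell_i(t)-\ell_i(t-1)>0$. Averaging $\ell_i'(s')\le(1+2(s'-s))\ell_i'(s)$ over $s\in[t-1,t]$ shows that $\ell_i'(t-1+v)\le(1+2v)w_i$ for $v\ge1$. Integrating, and using the monotonicity of $\ell_i$ when $v\le1$, we get
$$H_i(v):=\frac{\ell_i(t-1+v)-\ell_i(t-1)}{w_i}\le(1+v)^2,\qquad H_i(0)=0.\tag{5}$$

In the lemmas below, $g$ is any nondecreasing multi-affine function on the product of the supports. In particular, they apply when some variables are held fixed.

### 4.3 A bound at every level

The next proof divides an increment of $g$ among the variables by integrating along a path, in the manner of Aumann and Shapley (1974).

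**Lemma 4.3** *Let $t\ge2$ and let $N\ge1$ be an integer. Let $T_1,\dots,T_n$ be independent copies of a variable $T\ge0$ with $P(T=0)\ge1/2$. Put $Z_i=y_i(t-1+T_i)$. Then*
$$P(g(Z)<g(b))\le2N\,\mathbb E\big[(1+T)^2e^{2T/N}\mathbf 1_{T>0}\big].$$

**Proof.** Join $b$ to $Z$ by the path $z_i(\tau)=b_i^{1-\tau}Z_i^\tau$, $0\le\tau\le1$, which stays in the box. Since $\log(Z_i/b_i)=w_i(1-H_i(T_i))$,
$$\frac{d}{d\tau}g(z(\tau))=\sum_i\big(1-H_i(T_i)\big)\,w_i\,z_i(\tau)\,\partial_ig(z(\tau)).$$
Cut $[0,1]$ into $N$ equal pieces. If $g(Z)<g(b)$, the increment of $g$ over some piece is negative. Fix a piece $[\tau_0,\tau_1]$ and define
$$c_i=w_i\int_{\tau_0}^{\tau_1}z_i(\tau)\,\partial_ig(z(\tau))\,d\tau\ge0,\qquad\theta_i=\frac{c_i}{\sum_jc_j},$$
with $\theta_i=0$ if all the $c_j$ vanish. A negative increment over this piece implies $\sum_i\theta_iH_i(T_i)>1$.

Fix the $T_j$ for $j\ne i$, and regard the $c_j$ and $\theta_i$ as functions of $T_i=v$. Passing from $0$ to $v$ multiplies $Z_i$ by a number $\rho$, which lies in $[e^{-2v},1]$ by (4). It multiplies $z_i(\tau)$ by $\rho^\tau$. Since $\partial_ig$ does not depend on $z_i$,
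$$\rho^{\tau_1}c_i(0)\le c_i(v)\le\rho^{\tau_0}c_i(0).$$
For $j\ne i$, the function $\partial_jg$ is affine in $z_i$ and nonnegative at $z_i=0$. Multiplying $z_i$ by $\rho^\tau\le1$ therefore leaves at least the fraction $\rho^\tau$ of its value, and $c_j(v)\ge\rho^{\tau_1}c_j(0)$. It follows that
$$\theta_i(v)\le\rho^{-1/N}\theta_i(0)\le e^{2v/N}\theta_i(0).$$

Let $\eta$ be the expectation in the statement. The variable $\theta_i(0)$ is independent of $T_i$, so $\mathbb E\theta_i\ge\frac12\mathbb E\theta_i(0)$. By (5),
$$\mathbb E[\theta_iH_i(T_i)]\le\eta\,\mathbb E\theta_i(0)\le2\eta\,\mathbb E\theta_i .$$
As $\sum_i\theta_i\le1$, Markov's inequality bounds the probability of a negative increment over the piece by $2\eta$. Summing over the $N$ pieces proves the lemma. □

This bound is amplified by taking the worst of several independent copies, a device used by Bollobás and Thomason (1987). From now on, $C=1600$.

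**Lemma 4.4** *For all $t\ge0$, $\;P\big(g(X)<g(y(t))\big)\le Ce^{-t}$.*

**Proof.** We may assume $\alpha=e^{-t}\le1/C$, so that $t\ge2$. Let $m=\lfloor1/(1131\alpha)\rfloor$. Then $m\ge1$ and $m\ge1/(2262\alpha)$.

Take $m$ independent copies of $(E_1,\dots,E_n)$. Let $E_i^*$ be their maximum in coordinate $i$, and put $T_i=(E_i^*-t+1)_+$. For $v\ge0$,
$$P(T_i>v)\le m\,e^{1-t-v}\le e^{-v}/416 .$$
Lemma 4.3 with $N=4$ gives
$$P(g(Z)<g(b))\le\frac8{416}\int_0^\infty(1+v)^2e^{-v/2}\,dv=\frac{8\cdot26}{416}=\frac12 .$$
The vector $Z$ lies below each of the $m$ copies of $X$. So $Q=P(g(X)<g(b))$ satisfies $(1-Q)^m\ge1/2$, and $Q\le(\log2)/m\le C\alpha$. □

This proves part 1 of Theorem 4.1. It also lets us replace a whole block of inputs by one random level.

**Lemma 4.5** *Let $B_1,\dots,B_r$ partition the indices. Let $S_1,\dots,S_r$ be independent, with $P(S_\nu>s)=\min(1,Ce^{-s})$. Then*
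$$P(g(X)<g(b))\le P\big(g(y_{B_1}(S_1),\dots,y_{B_r}(S_r))<g(b)\big).$$

**Proof.** By independence, we can replace the blocks one at a time. Fix a block $B$ with its level $S$, and fix the values $x$ of the other coordinates. The function $\psi(s)=g(y_B(s),x)$ is continuous and nonincreasing. We must show that
$$P(g(X_B,x)<g(b))\le P(\psi(S)<g(b)).$$
If $\psi\ge g(b)$ everywhere, the left side is zero. If $\psi(0)<g(b)$, the right side is one. Otherwise let $s_0$ be the largest solution of $\psi(s)=g(b)$. By Lemma 4.4 the left side is at most $\min(1,Ce^{-s_0})=P(S>s_0)$, which is the right side. □

### 4.4 The case of no dominant input

We use two results on families $\mathcal D$ of subsets of $\{1,\dots,n\}$. Let $\mu_\gamma$ be the law of a random subset containing each index independently with probability $\gamma$. The *total influence* of $\mathcal D$ is the expected number of indices whose insertion or deletion changes membership in $\mathcal D$.

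- **Margulis–Russo formula** (O'Donnell, 2014, Chapter 8). If $\mathcal D$ is closed under supersets, its total influence under $\mu_\gamma$ equals $\frac d{d\gamma}\mu_\gamma(\mathcal D)$.
- **Junta theorem** (Friedgut, 1998; O'Donnell, 2014, Chapter 10). For all $\zeta,\eta,\Lambda>0$ there is an integer $j$, independent of $n$, with the following property. If $\zeta\le\gamma\le1-\zeta$ and $\mathcal D$ has total influence at most $\Lambda$ under $\mu_\gamma$, then some family $\mathcal J$ depending on at most $j$ indices satisfies $\mu_\gamma(\mathcal D\triangle\mathcal J)\le\eta$.

The idea of using them together is taken from Dinur and Safra (2005).

Fix a positive integer $K$ so large that $k=60(K+2)^3$ satisfies
$$kCe^{-K}\le1/3.\tag{6}$$
Call a set $B$ of indices *decisive* if $g\big(y_B(t+K),y_{B^c}(t-1)\big)<g(b)$.

**Lemma 4.6** *There is an absolute constant $j$ such that, for $t\ge2$, all but at most $j$ indices can be divided into $k$ sets, possibly empty, none of which is decisive.*

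**Proof.** The family $\mathcal D$ of decisive sets is closed under supersets. Let $\gamma\le2/k$. Apply Lemma 4.3 with $N=K+1$, taking $T=K+1$ with probability $\gamma$ and $T=0$ otherwise. This gives
$$\mu_\gamma(\mathcal D)\le2e^2(K+2)^3\gamma\le1/2 .$$
By the mean value theorem and the Margulis–Russo formula, the total influence is at most $k$ for some $\gamma\in[1/k,2/k]$. Apply the junta theorem with $\zeta=1/k$, $\eta=1/(8k)$ and $\Lambda=k$. We obtain a family $\mathcal J$ depending on a set $J$ of at most $j$ indices, such that
$$\mu_\gamma(\mathcal J^c)\ge1/4,\qquad\mu_\gamma(\mathcal D\cap\mathcal J^c)\le1/(8k).$$
So for some $B_0\subseteq J$, the union of $B_0$ with a $\gamma$-random subset of $J^c$ is decisive with probability at most $1/(2k)$. By monotonicity, the same bound holds for a $(1/k)$-random subset of $J^c$ alone.

Assign each index of $J^c$ independently and uniformly to one of $k$ sets. With probability at least $1/2$, none of these sets is decisive. □

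Now fix absolute constants $K'\ge1$ and $L\ge1$ with
$$jCe^{-K'}\le1/3,\qquad(k+j)^2C^2e^{-L}\le1/3.\tag{7}$$
Call the index $i$ *dominant* if $g\big(y_i(t+K'),y_{\{i\}^c}(L)\big)<g(b)$.

**Lemma 4.7** *If $t\ge L+1$ and no index is dominant, then $P(g(X)<g(b))\le\alpha$.*

**Proof.** Take as blocks the $k$ sets of Lemma 4.6 and the singletons formed by the remaining indices. Consider the event on the right side of Lemma 4.5. It requires $S_\nu>t$ for some block $\nu$.

Suppose that all the other levels are at most $L$, and hence at most $t-1$. If $B_\nu$ is one of the $k$ sets, then $S_\nu>t+K$, because $B_\nu$ is not decisive. If it is one of the remaining singletons, then $S_\nu>t+K'$, because no index is dominant.

Otherwise, there are two distinct blocks with $S_\nu>t$ and $S_{\nu'}>L$. By (6) and (7), the three possibilities have total probability at most
$$kCe^{-t-K}+jCe^{-t-K'}+(k+j)^2C^2e^{-t-L}\le e^{-t}.\qquad□$$

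### 4.5 The case of a dominant input

If $g$ is a strictly increasing function of a single input, the probability of failure is exactly $\alpha$. Near this situation no constant factor can be lost, so the favourable and unfavourable effects of the other inputs must be compared directly. Put $a=y(L)$ and $\sigma_i=-y_i'(t)>0$. By convexity,
$$y_i(s)-b_i\ge\sigma_i(t-s)\qquad(s\ge0).\tag{8}$$

**Lemma 4.8** *If $t>L+1$, then*
$$\mathbb E\big(g(b)-g(X)\big)_+\le\frac{\alpha}{t-L-1}\,\big(g(a)-g(b)\big).$$

**Proof.** Let $\tilde X_i=\min(X_i,a_i)=y_i(\max(E_i,L))$. By (8),
$$\mathbb E(b_i-\tilde X_i)_+\le\sigma_i\alpha,\qquad\mathbb E(\tilde X_i-b_i)\ge\sigma_i(t-L-1).$$
Changing one coordinate at a time gives
$$g(\tilde X)-g(b)=\sum_i(\tilde X_i-b_i)D_i,\qquad D_i=\partial_ig(\tilde X_1,\dots,\tilde X_{i-1},b_i,\dots,b_n).$$
Here $D_i$ is nonnegative and independent of $\tilde X_i$. Since $\tilde X\le X$ and $\tilde X\le a$, we get
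$$\mathbb E\big(g(b)-g(X)\big)_+\le\alpha\sum_i\sigma_i\mathbb ED_i,\qquad g(a)-g(b)\ge(t-L-1)\sum_i\sigma_i\mathbb ED_i.\qquad□$$

Define the absolute constants
$$M=K'e^{2K'},\qquad t_0=L+1+4e^2(1+e^2)M .$$

**Lemma 4.9** *If $t\ge t_0$ and some index is dominant, then $P(g(X)<g(b))\le\alpha$.*

**Proof.** Suppose that index $1$ is dominant. Write $a',b',X'$ for the vectors with their first coordinate removed. Put $\sigma=\sigma_1$, $d=\partial_1g(b)\ge0$ and
$$\Delta(x)=g(x,a')-g(x,b').$$
The function $\Delta$ is affine and nonnegative on the support of $X_1$, which contains $0$. So $\Delta(x)/x$ is nonincreasing. Moreover,
$$g(x,a')-g(b)=\Delta(x)-(b_1-x)d.\tag{9}$$
At $x=y_1(t+K')$ this quantity is negative, by dominance. Then (4) and (8) give
$$e^{-2K'}\Delta(b_1)\le\Delta(x)<(b_1-x)d\le K'\sigma d .$$
Hence $d>0$, and $\varepsilon=\Delta(b_1)/(\sigma d)$ satisfies $0\le\varepsilon<M$.

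*Failures prevented.* Let $s_0=\varepsilon/(e^2M)$, which is at most $\min(1,e^{-2}\varepsilon)$. For $0<s\le s_0$ and $x=y_1(t+s)$, (4) and (8) give
$$\Delta(x)\ge e^{-2}\varepsilon\sigma d\ge s\sigma d\ge(b_1-x)d .$$
So $g(x,a')\ge g(b)$ by (9). By Lemma 4.4, $g(x,X')\ge g(x,a')$ with probability at least $1-Ce^{-L}\ge1/2$. Consequently
$$P\big(X_1<b_1,\ g(X)\ge g(b)\big)\ge\frac12P(t<E_1\le t+s_0)\ge\frac{\alpha s_0}4=\frac{\alpha\varepsilon}{4e^2M}.\tag{10}$$

*Failures caused.* Let $x^*=y_1(t-1)$. By (4), $\Delta(x^*)\le e^2\Delta(b_1)$. Define
$$W(x)=g(x,b')-g(x,X'),\qquad V=\frac{W(b_1)_++W(x^*)_+}{\sigma d}.$$
Lemma 4.8, applied to $g(b_1,\cdot)$ and to $g(x^*,\cdot)$, yields
$$\mathbb EV\le\frac{(1+e^2)\alpha\varepsilon}{t-L-1}\le\frac{\alpha\varepsilon}{4e^2M}.$$
Suppose that $X_1>b_1$ and $g(X)<g(b)$. Put $s=\min(t-E_1,1)>0$ and $x=y_1(t-s)=\min(X_1,x^*)$. Then $g(x,X')<g(b)$, so by (8)
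$$W(x)>(x-b_1)d\ge s\sigma d .$$
As $W$ is affine and $x\in[b_1,x^*]$, we also have $W(x)\le V\sigma d$. Hence $0<\min(t-E_1,1)<V$.

Given $X'$, this event has probability at most $V$. That is obvious if $V>1$. Otherwise the event puts $E_1$, whose density is at most one, in an interval of length $V$. Therefore
$$P\big(X_1>b_1,\ g(X)<g(b)\big)\le\mathbb EV\le\frac{\alpha\varepsilon}{4e^2M}.\tag{11}$$

The probability $P(g(X)<g(b))$ equals $P(X_1<b_1)=\alpha$, minus the left side of (10), plus the left side of (11). It is thus at most $\alpha$. □

Lemmas 4.7 and 4.9 prove part 2 of Theorem 4.1, with $\alpha_0=e^{-t_0}$. □

## 5 Limits of the minimum rule

The following examples show that the hypotheses cannot be dropped by raising the confidence level. In each of them, $\alpha=e^{-t}\in(0,1/2)$ is arbitrary.

**Heavier tails.** Let $X,X'\ge0$ be independent with survival function $G(x)=\exp(-x^\beta)$, where $0<\beta<1$, and let $G(b)=\alpha$. Since $G(b+x)>G(b)G(x)$ for $x>0$,
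$$P(|X-X'|>b)=2\,\mathbb EG(b+X')>2\alpha\,\mathbb EG(X')=\alpha .$$
So the conclusion of Theorem 3.1 fails for $X$ and $-X'$ with the intervals $[0,b]$ and $[-b,0]$. Among Weibull laws, log-concavity is exactly the condition needed.

**Dependence.** Let $U$ be uniform on $[0,1]$ and let $\alpha<\beta<2\alpha$. Put $U'=2-\beta-U$ when $U>1-\beta$, and $U'=U$ otherwise. Then $U'$ is uniform, and $U+U'$ leaves $[0,1-\alpha]+[0,1-\alpha]$ with probability $\beta$. This construction is classical (Rüschendorf, 1982).

**Non-monotone functions.** Let the $X_i$ be independent and uniform on $[-\alpha,1-\alpha]$, with $I_i=[0,1-2\alpha]$. The multi-affine function $\prod_ix_i$ is nonnegative on the box. But $\prod_iX_i$ is negative with probability $(1-(1-2\alpha)^n)/2$, which tends to $1/2$.

**Other monotone functions.** Let the $X_i$ be independent and uniform on $[0,1]$, with $I_i=[\alpha,1-\alpha]$. For $f=\max_ix_i$, and also for $f=\sum_i1/x_i$, the probability that $f(X)$ exceeds its supremum over the box tends to one. In the second case this follows from $\mathbb E(1/X_i)=\infty$. So unrestricted division cannot be allowed in Theorem 4.1.

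**Unequal tails in a product.** Let $X$ have density $p(x)=e^x/(e-1)$ on $[0,1]$ and distribution function $F$, and let $F(a)=\alpha$. Let $Y=1+\varepsilon E$ be independent of $X$. The $\alpha$-cuts of their transforms are $(a,1]$ and $[1,1+\varepsilon t)$. As $\varepsilon\to0$, dominated convergence gives
$$P(XY\le a)=\alpha-\varepsilon\,a\,p(a)+o(\varepsilon),\qquad P(XY\ge1+\varepsilon t)=\varepsilon\,\alpha\,p(1)+o(\varepsilon).$$
The function $xp(x)/F(x)=x/(1-e^{-x})$ is strictly increasing, so $\alpha p(1)>ap(a)$. The two tails therefore total more than $\alpha$ for small $\varepsilon$. This is why Theorem 4.1 treats the tails separately, whereas Theorem 3.1 does not.

## 6 Conclusion

For independent log-concave inputs, the minimum in the extension principle has a frequentist meaning. The box of input intervals may have almost no probability, and yet its image still contains the output with the stated confidence. For sums this holds for arbitrary intervals, exactly at the levels $1-\alpha\ge0.7153\ldots$ For monotone multi-affine functions it holds for each tail above a universal level, and up to a universal factor at every level.

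The nonlinear result is not yet a numerical tool. The factor $1600$ has not been optimized, and the use of the junta theorem makes our value of $\alpha_0$ extremely small. We have not proved that the 95% level is preserved for every monotone multi-affine function. The sum of two exponential variables shows that $\alpha_0$ cannot exceed $\alpha_*$, and its best value remains open.
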